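# Individual Fairness under One-Sided Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechavod and Roth showed that an online learner who sees labels only for the individuals it accepts can compete with the best individually fair policy, while rarely drawing an objection from a changing panel of auditors. They reduce the problem to contextual combinatorial semi-bandits and invoke two regret theorems for that setting. We derive their reduction theorem from a single identity, and then prove their accuracy and fairness guarantees without any bandit theorem. The main observation is that the fairness penalty already makes the losses large, so importance weights of the same size can be handed to an ordinary full-information learner. The only outside tools are Hoeffding's lemma and its martingale consequence. The argument also improves the rates $T^{4/5}$ (finite classes) and $T^{41/45}$ (oracle-efficient) to $T^{3/4}$.

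## 1 Introduction

A lender learns whether an applicant repays only by granting the loan. The lender may also be expected to treat similar applicants similarly (Dwork et al., 2012), although no one can write down what "similar" means. Gillen et al. (2018) and Bechavod et al. (2020) address the second difficulty with a human auditor, who points to pairs of people she believes were treated unfairly.

Bechavod and Roth (2022), henceforth BR, address both difficulties at once, and replace the auditor by an adversarially chosen panel. They add each reported pair to the classification loss with a large multiplier $C$, and encode the resulting Lagrangian loss as a semi-bandit problem. The missing labels are then handled inside the analyses of Exp2 (Bubeck et al., 2012) and Context-Semi-Bandit-FTPL (Syrgkanis et al., 2016).

We show that those analyses can be avoided. The Lagrangian loss has range of order $C$ even when every label is visible. We may therefore give each of the $k$ individuals in a round an importance weight as large as $C/k$ without changing the order of that range. Limiting the weights to this size costs a bias of $O(k^2T/C)$ over $T$ rounds, and the fairness argument already pays a term proportional to $T/C$. One parameter thus handles both difficulties, and no variance has to be bounded.

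### 1.1 Overview of Results

We recall the model in Section 2. In Section 3.1 we prove BR's reduction theorem (their Theorem 3.2, in the arXiv numbering) as an exact identity. In Section 3.2 we replace it by a reduction to full-information learning. In Section 4.1 a counting argument turns Lagrangian regret into accuracy and fairness guarantees, with no need for BR's "representative" auditors. In Section 4.2 we obtain the guarantees of their Theorems 4.5 and 4.9, including proofs of both full-information bounds that we use.

Each entry below bounds both the error regret and $\epsilon$ times the number of unfair rounds. Here $\epsilon$ is the comparator's fairness slack and $s$ is the size of a separator set for the class $\mathcal H$.

| | BR | Theorem 4.2 |
|---|---|---|
| Finite class | $O(k^{3/2}T^{4/5}\sqrt{\log\lvert\mathcal H\rvert})$ | $O(kT^{3/4}\sqrt{\log\lvert\mathcal H\rvert})$ |
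| Oracle-efficient | $\tilde O(k^{11/4}s^{3/4}T^{41/45}\sqrt{\log\lvert\mathcal H\rvert})$ | $\tilde O(ks^{1/2}T^{3/4})$ |

The protocols, adversaries, comparators and oracle are those of BR. Our two learners are exponential weights and Follow-the-Perturbed-Leader, run on a single explicit loss estimate. They take the place of the two semi-bandit algorithms, which we do not reanalyze.

### 1.2 Related Work

The Lagrangian loss, and its use for bounding error and unfairness together, are due to Bechavod et al. (2020) for one auditor and to BR for panels. Both papers also deploy an empirical average of perturbed leaders, as we do.

The closest later work is Bechavod (2024), which allows any monotone aggregation of auditors and couples Context-Semi-Bandit-FTPL with online gradient descent on the multiplier. Its arXiv version obtains regret $O(T^{2/3+2b})$ and $O(T^{5/6-b})$ violations for $0\le b\le 1/6$. The larger of these exponents is always at least $7/9>3/4$, and our proof needs neither of the two components. On the other hand, that work has smaller regret when $b<1/24$ and makes fewer oracle calls.

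The individual tools we use are known. One-sided feedback was introduced as "apple tasting" by Helmbold et al. (2000). Black-box reductions from partial to full information appear there and, for example, in Lykouris et al. (2018). Our estimate is the implicit exploration estimate of Kocák et al. (2014), which Neu (2015) used for high-probability bounds. Lemma 4.3 is the textbook analysis of exponential weights (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006). Lemma 4.4 follows Kalai and Vempala (2005), with the separator perturbation of Syrgkanis et al. (2016) and the coordinatewise stability argument of Dudík et al. (2017). Our contribution is to tie the implicit exploration parameter to the multiplier $C$, after which these elementary arguments suffice.

## 2 Preliminaries

Let $\mathcal H$ be a finite class of at least two hypotheses $h:\mathcal X\to\{0,1\}$, one of which is constant. A policy is a distribution $\pi\in\Delta\mathcal H$, and $\pi(x)=\Pr_{h\sim\pi}[h(x)=1]$. We identify a hypothesis with the point mass on it.

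### 2.1 Individual Fairness and Panels

Fix $\alpha\ge0$ and $\gamma\in(0,1]$. (For $\gamma=0$ no policy would be fair.) An auditor holds a symmetric function $d:\mathcal X^2\to[0,1]$, unknown to the learner. A panel consists of $m$ auditors.

**Definition 2.1 (Violation).** A policy $\pi$ has an *$(\alpha,\gamma)$-violation* on $(x,x')$ if at least $\gamma m$ of the panel's auditors satisfy $\pi(x)-\pi(x')>d(x,x')+\alpha$.

### 2.2 Online Learning with One-Sided Feedback

Each round $t=1,\dots,T$ has four steps.

1. The learner deploys $\pi^t\in\Delta\mathcal H$.
2. The environment chooses individuals $x^t_1,\dots,x^t_k$, labels $y^t_1,\dots,y^t_k\in\{0,1\}$ and a panel. It reveals the individuals.
3. The learner draws $h^t\sim\pi^t$ and sees $y^t_i$ exactly when $h^t(x^t_i)=1$.
4. The panel, given $\pi^t$ and the individuals, reports a pair $\rho^t=(\rho^t_1,\rho^t_2)$ of them on which $\pi^t$ has an $(\alpha,\gamma)$-violation. If there is none, it reports a default pair $(v,v)$.

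The environment may use everything that has happened so far. This is BR's Algorithm 1. Their oracle-efficient result is for the *resampling protocol* (their Algorithm 4), in which the deployed policy is sampled after the environment moves. That is, steps 1 and 2 are exchanged.

Let $N$ be the number of rounds in which a violation is reported. Let $Q_{\beta,\gamma}$ be the set of policies that in no round have a $(\beta,\gamma)$-violation on that round's individuals, according to that round's panel. For $\beta\ge0$ it contains the constant hypothesis.

### 2.3 Lagrangian Loss and Regret

Since $\mathbf 1[a\ne y]=y+a(1-2y)$ for $a,y\in\{0,1\}$, the expected number of mistakes of $\pi$ in round $t$ is

$$\mathrm{Err}^t(\pi)=\sum_{i=1}^k y^t_i+\sum_{i=1}^k\pi(x^t_i)(1-2y^t_i).\tag{1}$$

**Definition 2.2 (Lagrangian loss and regret).** For $C>0$, let

$$L^t(\pi)=\mathrm{Err}^t(\pi)+C\,[\pi(\rho^t_1)-\pi(\rho^t_2)].$$

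For $U\subseteq\Delta\mathcal H$, let

$$\mathrm{Reg}^{\rm err}(U)=\sup_{\pi\in U}\sum_{t}[\mathrm{Err}^t(\pi^t)-\mathrm{Err}^t(\pi)],\qquad \mathrm{Reg}^{L}=\max_{\pi\in\Delta\mathcal H}\sum_{t}[L^t(\pi^t)-L^t(\pi)].$$

By linearity, the last maximum is attained at a hypothesis. A bound on $\mathrm{Reg}^L$ also bounds the Lagrangian regret against every subset of $\Delta\mathcal H$, including subsets that depend on the run.

We use two standard facts (see Cesa-Bianchi and Lugosi, 2006, Appendix A).

- **Hoeffding's lemma.** If $X$ lies in an interval of length $c$, then $\ln\mathbb E e^{\lambda X}\le\lambda\,\mathbb EX+\lambda^2c^2/8$ for all real $\lambda$.
- **Hoeffding–Azuma inequality.** Suppose each term of an adapted sequence $X^1,\dots,X^n$ lies in an interval of length $c$ determined by the past. Then $\sum_t(X^t-\mathbb E[X^t\mid\text{past}])\le c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

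## 3 Reductions to Semi-Bandit and Full-Information Learning

### 3.1 Contextual Combinatorial Semi-Bandit

In a semi-bandit round, the contexts assign each hypothesis a binary vector $a^t_h$. The learner draws $h^t\sim\pi^t$, pays $\langle a^t_{h^t},\ell^t\rangle$, and sees the coordinates of $\ell^t$ at which $a^t_{h^t}$ equals $1$. Its regret is

$$\mathrm{Reg}^{\rm sb}=\sum_t\mathbb E_{h\sim\pi^t}\langle a^t_h,\ell^t\rangle-\min_{h\in\mathcal H}\sum_t\langle a^t_h,\ell^t\rangle .$$

For an integer $C$, BR extend the round's $k$ labeled examples by $C$ copies of $(\rho^t_1,0)$ and $C$ copies of $(\rho^t_2,1)$. Each example $(x,y)$ of the extended list contributes the coordinates $(h(x),1-h(x))$ to $a^t_h$ and $(1-y,\frac12)$ to $\ell^t$. The learner can supply the required feedback, because a true label is needed only when $h^t(x)=1$.

**Theorem 3.1 (BR's reduction theorem).** On every run, $\mathrm{Reg}^L=2\,\mathrm{Reg}^{\rm sb}$. In particular, a semi-bandit algorithm with regret bound $R$, for losses scaled so that every action costs at most $1$, yields the bound $2(2k+4C)R$ on the Lagrangian regret against any $V\subseteq\Delta\mathcal H$.

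*Proof.* Summing over the extended list and using (1),

$$2\langle a^t_h,\ell^t\rangle=\sum_{(x,y)}\big[1+h(x)(1-2y)\big]=L^t(h)+\Big(k+2C-\sum_{i=1}^k y^t_i\Big).$$

The last term does not depend on $h$, so it cancels in the regret. For the second claim, run the algorithm on $\ell^t/(2k+4C)$. ∎

The identity transfers bounds in expectation and bounds with high probability alike. However, it leaves the missing labels to the semi-bandit algorithm. We next deal with them directly, and do not use Theorem 3.1 again.

### 3.2 Full-Information Learning

**Definition 3.2 (Full-information problem).** In round $t$, an algorithm outputs $\pi^t$ and is then shown a loss $f^t(\pi)=\sum_{i=1}^k w^t_i\,\pi(x^t_i)$ with $\sum_i|w^t_i|\le1$. The weights may depend on $\pi^t$. The regret is $\mathrm{Reg}^{\rm full}=\max_{h\in\mathcal H}\sum_t[f^t(\pi^t)-f^t(h)]$.

By (1), the coefficient of $\pi(x^t_i)$ in the error is $2(1-y^t_i)-1$. The reduction replaces $1-y^t_i$ by a reweighted indicator of a false positive, which the learner always observes.

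> **Algorithm 1: Reduction to full information**
>
> **Input:** a full-information algorithm $\mathcal A$ and a real number $C\ge k$. Set $\mu=k/C$.
>
> In each round $t$:
>
> 1. Deploy the policy $\pi^t$ output by $\mathcal A$, draw $h^t\sim\pi^t$, and receive the feedback.
> 2. For each $i$, set $b^t_i=\dfrac{\mathbf 1[h^t(x^t_i)=1,\ y^t_i=0]}{\pi^t(x^t_i)+\mu}$.
> 3. Set $\hat L^t(\pi)=\sum_i\pi(x^t_i)(2b^t_i-1)+C\,[\pi(\rho^t_1)-\pi(\rho^t_2)]$, and give $f^t=\hat L^t/(4C)$ to $\mathcal A$.

Since $0\le b^t_i\le C/k$, the absolute values of the coefficients of $\hat L^t$ sum to at most $2C+2C$. The penalty term either vanishes or involves two of the round's individuals. Hence $f^t$ has the form required by Definition 3.2.

**Theorem 3.3.** In either protocol, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Reg}^L\le CB+\frac{2k^2T}{C},\qquad\text{where } B=4\,\mathrm{Reg}^{\rm full}+\sqrt{2T\ln(|\mathcal H|/\delta)}.$$

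*Proof.* Fix $h\in\mathcal H$ and write $p^t_i=\pi^t(x^t_i)$. Let $X^t$ be the amount by which $\hat L^t$ understates the regret to $h$. The penalty terms cancel, so by (1),

$$X^t:=[L^t(\pi^t)-L^t(h)]-[\hat L^t(\pi^t)-\hat L^t(h)]=2\sum_i\big(p^t_i-h(x^t_i)\big)\big(1-y^t_i-b^t_i\big).$$

Condition on everything that precedes the draw of $h^t$. On the right, only the $b^t_i\in[0,C/k]$ remain random, so $X^t$ lies in an interval of length $2C$ determined by the past. The mean of $b^t_i$ is $(1-y^t_i)\,p^t_i/(p^t_i+\mu)$, so

$$\mathbb E[X^t\mid\text{past}]=2\mu\sum_i(1-y^t_i)\,\frac{p^t_i-h(x^t_i)}{p^t_i+\mu}\le2\mu k=\frac{2k^2}{C}.$$

By the Hoeffding–Azuma inequality and a union bound, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\sum_tX^t\le \frac{2k^2T}{C}+C\sqrt{2T\ln(|\mathcal H|/\delta)}.$$

Add $\sum_t[\hat L^t(\pi^t)-\hat L^t(h)]\le4C\,\mathrm{Reg}^{\rm full}$ and maximize over $h$. ∎

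## 4 Multi-Criteria No Regret Guarantees

### 4.1 From Lagrangian Regret to Accuracy and Fairness

The next inequality is BR's Lemma 4.3, which we prove by counting auditors.

**Lemma 4.1.** On every run and for every $\epsilon\in[0,\alpha]$,

$$\mathrm{Reg}^{\rm err}(Q_{\alpha-\epsilon,\gamma})+C\epsilon N\le\mathrm{Reg}^L.$$

*Proof.* Let $\pi\in Q_{\alpha-\epsilon,\gamma}$, and suppose a violation $(x,x')$ is reported in round $t$. At least $\gamma m$ auditors have $\pi^t(x)-\pi^t(x')>d(x,x')+\alpha$. Fewer than $\gamma m$ have $\pi(x)-\pi(x')>d(x,x')+\alpha-\epsilon$. So some auditor satisfies the first inequality and not the second, which gives

$$[\pi^t(x)-\pi^t(x')]-[\pi(x)-\pi(x')]>\epsilon .$$

The penalty terms therefore contribute at least $C\epsilon$ to $L^t(\pi^t)-L^t(\pi)$ in each of these $N$ rounds, and zero in the others. Sum over $t$ and take the supremum over $\pi$. ∎

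### 4.2 Bounds for Specific Algorithms

A set $S\subseteq\mathcal X$ is a *separator set* if distinct hypotheses in $\mathcal H$ have distinct restrictions to $S$. An *optimization oracle* takes finitely many points $x_j$ with real weights $w_j$ and returns a minimizer of $\sum_jw_jh(x_j)$ over $\mathcal H$.

**Theorem 4.2.** In each of the two cases below, Algorithm 1 has an instantiation, independent of $\epsilon$ and $\delta$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\epsilon\in[0,\alpha]$:

1. **Accuracy:** $\mathrm{Reg}^{\rm err}(Q_{\alpha-\epsilon,\gamma})\le O\big(kT^{3/4}\sqrt D\big)$.
2. **Fairness:** $\epsilon N\le O\big(T^{3/4}\sqrt D\big)$.

The constants are absolute, and the cases are:

- **(a) Finite class.** In the protocol of Section 2.2, $D=\ln(|\mathcal H|/\delta)$.
- **(b) Oracle-efficient.** In the resampling protocol, given a separator set of size $s$, the learner makes $T$ oracle calls per round and $D=s+\ln(kT/\delta)$.

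Integrating the tail gives the same bounds in expectation, with $\delta$ removed from $D$.

To prove the theorem we need one full-information algorithm for each case. Write $F^t=f^1+\dots+f^t$, with $F^0=0$. Definition 3.2 implies that for all policies $\pi,\pi'$,

$$|f^t(\pi)-f^t(\pi')|\le\max_i|\pi(x^t_i)-\pi'(x^t_i)|\le1.\tag{2}$$

**Lemma 4.3 (Exponential weights).** Let $\pi^t(h)\propto e^{-\eta F^{t-1}(h)}$ with $\eta=\sqrt{8\ln|\mathcal H|/T}$. On every run, $\mathrm{Reg}^{\rm full}\le\sqrt{T\ln|\mathcal H|/2}$.

*Proof.* Let $W^t=\sum_he^{-\eta F^t(h)}$. By (2) and Hoeffding's lemma,

$$\ln(W^t/W^{t-1})=\ln\mathbb E_{h\sim\pi^t}e^{-\eta f^t(h)}\le-\eta f^t(\pi^t)+\eta^2/8.$$

Sum over $t$, and use $W^0=|\mathcal H|$ and $W^T\ge e^{-\eta F^T(h)}$ for every $h$. This gives $\mathrm{Reg}^{\rm full}\le\ln|\mathcal H|/\eta+\eta T/8$. ∎

For case (b), let $z$ be uniform on $[0,\sqrt T]^S$ and put $Z(h)=\sum_{x\in S}z_xh(x)$. Let $g^t_z$ be a minimizer of $F^t+Z$ over $\mathcal H$. One oracle call computes it.

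**Lemma 4.4 (Perturbed leader).** Let $\pi^t$ be the empirical distribution of $T$ independent copies of $g^{t-1}_z$, drawn after $x^t_1,\dots,x^t_k$ are chosen. With probability at least $1-\delta$,

$$\mathrm{Reg}^{\rm full}\le2s\sqrt T+\sqrt{T\ln(2kT/\delta)/2}.$$

*Proof.* First fix any sequence $f^1,\dots,f^T$. For every $z$ and $n$,

$$Z(g^0_z)+\sum_{t\le n}f^t(g^t_z)\le\min_h\,(F^n+Z)(h).$$

This is an equality for $n=0$. To pass from $n$ to $n+1$, bound the minimum by the value at $g^{n+1}_z$ and add $f^{n+1}(g^{n+1}_z)$ to both sides. Since $0\le Z\le s\sqrt T$, we get

$$\sum_tf^t(g^t_z)\le\min_hF^T(h)+s\sqrt T.\tag{3}$$

Next we show that the leader rarely changes. Fix $x\in S$ on which the hypotheses do not all agree, and fix all coordinates of $z$ other than $z_x$. For $a\in\{0,1\}$, let $M^t_a$ be the minimum of $F^t(h)+\sum_{x'\in S\setminus\{x\}}z_{x'}h(x')$ over hypotheses with $h(x)=a$. Then $g^t_z(x)$ is $1$ if $z_x$ is below the threshold $M^t_0-M^t_1$, and $0$ if $z_x$ is above it.

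Both increments $M^t_a-M^{t-1}_a$ lie in $[\min_h f^t(h),\max_h f^t(h)]$, so by (2) the threshold moves by at most $1$ per round. Hence $\Pr[g^{t-1}_z(x)\ne g^t_z(x)]\le1/\sqrt T$. As $S$ is a separator set, a union bound gives $\Pr[g^{t-1}_z\ne g^t_z]\le s/\sqrt T$. Let $\sigma^t$ be the law of $g^{t-1}_z$. Taking expectations in (3) and using (2),

$$\sum_tf^t(\sigma^t)\le\min_hF^T(h)+2s\sqrt T.\tag{4}$$

Inequality (4) holds for every loss sequence, and so for the one realized in the run.

Finally, given the past and the individuals of round $t$, each $\pi^t(x^t_i)$ is an average of $T$ independent bits with mean $\sigma^t(x^t_i)$. By the Hoeffding–Azuma inequality and a union bound, with probability at least $1-\delta$, all $kT$ of these averages are within $\sqrt{\ln(2kT/\delta)/(2T)}$ of their means. By (2), the same quantity then bounds $f^t(\pi^t)-f^t(\sigma^t)$, however the weights $w^t$ are chosen. Sum over $t$ and add (4). ∎

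*Proof of Theorem 4.2.* In case (a), take $\mathcal A$ from Lemma 4.3 and put $r=1$. In case (b), take $\mathcal A$ from Lemma 4.4 and put $r=s$. In both cases $r=O(D)$. If $r>\sqrt T$, the claims follow for any $C\ge k$ from $\mathrm{Reg}^{\rm err}\le kT$ and $\epsilon N\le T$. (The latter holds because $N=0$ when $\alpha\ge1$.) Otherwise, set

$$C=kT^{1/4}/\sqrt r\ \ge k.$$

Apply Theorem 3.3, and in case (b) also Lemma 4.4, with failure probability $\delta/2$. In case (b), note that $|\mathcal H|\le2^s$. In both cases we get, with probability at least $1-\delta$, that $B\le O(\sqrt{rDT})$ and, by Lemma 4.1,

$$\mathrm{Reg}^{\rm err}(Q_{\alpha-\epsilon,\gamma})+C\epsilon N\le CB+\frac{2k^2T}{C}\le O\big(kT^{3/4}\sqrt D\big)\quad\text{for all }\epsilon\in[0,\alpha].$$

Dropping the term $C\epsilon N\ge0$ proves accuracy. For fairness, use $\mathrm{Reg}^{\rm err}(Q_{\alpha-\epsilon,\gamma})\ge-kT$ and divide by $C\ge k$:

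$$\epsilon N\le O\big(T^{3/4}\sqrt D\big)+\frac{kT}{C}=O\big(T^{3/4}\sqrt D\big)+T^{3/4}\sqrt r=O\big(T^{3/4}\sqrt D\big).\qquad∎$$

## 5 Conclusion and Future Directions

With all labels visible, the argument with a fixed multiplier balances $C\sqrt T$ against $T/C$ and arrives at $T^{3/4}$. Theorem 3.3 shows that one-sided feedback adds only terms of these same two forms. We do not claim that the exponent $3/4$ is optimal. It would be interesting to know whether an equally short argument can lower it for a learner that does not know $\epsilon$, or can match the smaller number of oracle calls in Bechavod (2024).
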